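# A Constant Factor Approximation for Single Sink Edge Installation with Subadditive Traffic and Strict Economies of Scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** In single sink edge installation, every source is given a path to a common sink in an undirected graph, and every edge is paid for by length, at a price that depends on its traffic. Constant approximations are known when traffic is a sum of fixed demands. We allow the traffic of a set of sources to be *any* monotone subadditive function of the set, given by a value oracle. This covers worst-case demand over an arbitrary uncertainty set, statistical multiplexing, and compression. Suppose the price has strict economies of scale: for some $\alpha<1$, multiplying the traffic by $t\ge1$ multiplies the price by at most $t^\alpha$. We give a randomized $O(1/(1-\alpha))$ approximation. The previous bound at this generality was logarithmic in the number of sources. Our guarantee holds even against networks that may reroute after the demands are known. We also show that no algorithm making subexponentially many oracle queries can improve the order of the dependence on $\alpha$.

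**Key words.** approximation algorithms, buy-at-bulk, robust network design, subadditive functions

**AMS subject classifications.** 68W25, 68W20

## 1. Introduction

Sharing a cable saves money in two ways. Capacity is cheaper in bulk, and a set of users needs less capacity than the sum of their separate needs. The second effect has many causes: users peak at different hours, random fluctuations average out, and redundant data can be compressed. All of these are described by a monotone subadditive function $h$, where $h(S)$ is the capacity needed by the set $S$ of users. If $g(y)$ is the price of $y$ units of capacity, an edge used by $S$ costs $g(h(S))$ per unit length.

For a single sink, the first effect is well understood. Guha, Meyerson, and Munagala [14] gave a constant approximation when $h$ is additive and $g$ is concave. Their algorithm was simplified in [16], and Goel and Post [11] found one tree that is good for all concave $g$.

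With the second effect, constant factors are known for particular traffic models. These include independently active users [19], the hose model [15, 16, 21], and laminar coverage functions [4]. In general, the best bound we know of is $O(\log n)$ for $n$ sources, obtained by tree embeddings [3, 8]. This is so for submodular costs [18] and for a maximum over demand scenarios [17]. For linear prices, Goyal, Olver, and Shepherd [13] showed that fixing the routes in advance can itself cost a logarithmic factor.

We show that strict economies of scale in $g$ remove the need for any further structure in $h$. Say that $g$ has *exponent* $\alpha$ if it is nondecreasing, $g(0)=0$, and $g(ty)\le t^\alpha g(y)$ for all $t\ge1$. The power law $y^\alpha$, which goes back to Gilbert [10], is the standard example, and a fixed charge may be added to it. All our results concern a single sink, an undirected graph, and the same cost function on every edge. Our contributions are the following.

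- For every monotone subadditive $h$ and every $g$ of exponent $\alpha<1$, we give a randomized $O(1/(1-\alpha))$ approximation that uses only values of $g(h(\cdot))$. Each path it chooses is within a constant factor of a shortest path (Theorem 4.6 and Corollary 4.7).
- The comparison is with any capacities that satisfy the cut conditions. Hence, for every uncertainty set, one fixed path per source is within $O(1/(1-\alpha))$ of fractional routing chosen separately for each demand vector.
- The ratio is unchanged if edges also pay the cost of [14], for an arbitrary catalog of pipes and additive demands (Theorem 5.1).
- The order $1/(1-\alpha)$ is optimal, both for algorithms that make subexponentially many queries and for the gap between fixed and adaptive routing (Theorem 6.1).

The hidden constants are absolute but large, and we have not tried to reduce them.

**Solution technique.** The algorithm of [14] consolidates demand at a node chosen in proportion to its demand. A general $h$ gives no such proportions, so we organize the solution by distance. At each scale we ask how fast the price of the traffic in a ball grows with its radius. Where it hardly grows, traffic moves along a shared Steiner tour. Where it grows and there are many clusters nearby, merging them pays for itself through economies of scale. Where it grows and there are few clusters, a random partition cuts the optimum at a rate proportional to the growth. An edge of the optimum is charged only while the price around it grows. Economies of scale discount this charge once the surrounding price exceeds the price of the edge, and the charges sum to $O(1/(1-\alpha))$.

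**Related techniques.** Building each layer from the original demands is an idea of [14]. Our tours use the usual rounding for connected facility location [15]. Truncated exponential radii are due to Bartal [5], and cutting probabilities governed by local growth appear in [8, 1]. Counting the clusters that meet a small ball follows [20]. The lower bound combines the high-girth argument of [6] with a hidden random coloring in the style of [9].

**Organization of the paper.** Section 2 defines the problem and the lower bound on its cost. Section 3 develops the tours, the charging scheme, and the partitions. Section 4 presents and analyzes the algorithm. We add pipe catalogs in section 5, prove optimality in section 6, and conclude in section 7.

## 2. Definitions and preliminaries

We are given a connected undirected graph $G=(V,E)$ with positive lengths $c_e$, a sink $s$, and a set $R$ of $n$ sources located at vertices other than $s$. Several sources may share a vertex. We write $R\cap U$ for the sources located in $U$, and $\partial U$ for the edges leaving a vertex set $U$.

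**Definition 2.1.** *A routing assigns to each source a path to $s$. If $S_e$ is the set of sources whose paths use $e$, the cost of the routing under $f:2^R\to\mathbb R_{\ge0}$ is $\sum_e c_ef(S_e)$.*

**Definition 2.2.** *Let $0<\alpha<1$. The function $f$ is $\alpha$-economical if it is monotone, $f(\emptyset)=0$, and for every finite family of sets,*

$$f(S_1\cup\dots\cup S_k)\le 2\Big(\sum_i f(S_i)^{1/\alpha}\Big)^{\alpha}.\tag{1}$$

*A price vector $\varphi\in\mathbb R_{\ge0}^E$ is feasible if*

$$f(R\cap U)\le 2\Big(\sum_{e\in\partial U}\varphi_e^{1/\alpha}\Big)^{\alpha}\qquad\text{for all }U\subseteq V\setminus\{s\}.\tag{2}$$

*Its value is $\Phi=\sum_e c_e\varphi_e$.*

By (1), every routing gives a feasible vector $\varphi_e=f(S_e)$ whose value is its cost.

**Lemma 2.3.** *Let $h$ be monotone and subadditive with $h(\emptyset)=0$, and let $g$ have exponent $\alpha$. Then $f=g\circ h$ is $\alpha$-economical. If capacities $u$ satisfy $u(\partial U)\ge h(R\cap U)$ for all $U\not\ni s$, then $\varphi_e=g(u_e)$ is feasible.*

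*Proof.* The ratio $g(y)^{1/\alpha}/y$ is nonincreasing, so $g^{1/\alpha}$ is subadditive. It is also nondecreasing. Both claims follow, even without the factor 2. □

For $n\ge4$, *every* monotone subadditive $f$ with $f(\emptyset)=0$ is $\alpha$-economical for $\alpha=1-1/\log_2 n$. Indeed, at most $n$ of the sets in (1) are needed to cover the union, and Hölder's inequality loses $n^{1-\alpha}=2$. Thus our theorem also contains the $O(\log n)$ bound.

**Conventions.** Through section 4, we fix an $\alpha$-economical $f$ and a feasible $\varphi$ of value $\Phi$. The algorithm does not know $\varphi$. Put

$$L=\max\{4,\lceil\alpha/(1-\alpha)\rceil\}.$$

Increasing $\alpha$ preserves (1) and (2), so we assume $1/\alpha=1+1/L$. Sources with $f(\{v\})=0$ can be set aside and routed on shortest paths. By (1) this at most doubles the cost, so we assume there are none. We scale lengths so that $c_e\ge2$. Running times count arithmetic and sampling of real numbers at unit cost.

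We regard $G$ as a continuous metric space $(X,d)$ in which edge $e$ is a segment of length $c_e$. Integrals are with respect to length, and $\varphi(x)=\varphi_e$ for $x$ inside $e$. Balls $B(x,\rho)$ are closed. For $b>0$, let

$$\psi(\varphi,b)=b\min\{1,\varphi/b\}^{1+1/L}=\min\{b,\ \varphi(\varphi/b)^{1/L}\}\le\varphi .$$

If $s\notin U$ and $f(R\cap U)\ge b$, then (2) gives

$$\sum_{e\in\partial U}\psi(\varphi_e,b)\ge b/4.\tag{3}$$

**Lemma 2.4.** *Let $A\subseteq X$ be nonempty and $0\le\rho_1\le\rho_2\le d(s,A)$. If the set of sources within distance $\rho_1$ of $A$ has $f$-value at least $b>0$, then*

$$\int_{\rho_1<d(x,A)<\rho_2}\psi(\varphi(x),b)\,dx\ \ge\ b(\rho_2-\rho_1)/4 .$$

*Proof.* For $t\in(\rho_1,\rho_2)$, apply (3) to the set $U_t$ of vertices within distance $t$ of $A$, and integrate over $t$. If $e\in\partial U_t$, the 1-Lipschitz function $d(\cdot,A)$ takes the value $t$ on $e$. So the measure of these $t$ is at most the length of the part of $e$ in the domain of integration. □

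## 3. The structure of an instance

### 3.1. Roadmap

We use the constants and scales

$$\lambda=1000,\qquad \kappa=36,\qquad \Lambda=2^{16},\qquad r_j=\Lambda^j\quad(j\in\mathbb Z).$$

The basic quantity is the price of a ball:

$$F(x,\rho)=\begin{cases}f(R\cap B(x,\rho))&\text{if }s\notin B(x,\rho),\\ \infty&\text{otherwise.}\end{cases}$$

**Intuition.** In phase $j$, groups of sources will move a distance $O(r_j)$ and merge. We cannot afford to pay $\Phi$ in every phase. While $F(x,r_j)$ stays near a value $\tau$, all phases can share one tour, bought once at price $O(\tau)$. Section 3.2 builds these tours. Section 3.3 shows that the phases in which $F$ grows have a total budget of $O(L\Phi)$. Section 3.4 constructs the partitions that keep those phases within the budget.

### 3.2. Tours

**Lemma 3.1.** *For each $\tau\in\{2^i:i\in\mathbb Z\}$, we can compute a closed walk $T_\tau$ through $s$ such that:*

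1. *If $v$ is a source and $F(v,\rho)\ge\tau$, then $T_\tau$ passes within $4\rho$ of $v$.*
2. *The lengths satisfy $\sum_\tau \tau|T_\tau|=O(L\Phi)$.*

*Proof.* Let $\rho(v)$ be the least radius with $F(v,\rho(v))\ge\tau$. Start with $Y=\{s\}$, scan the sources by nondecreasing $\rho(v)$, and add $v$ if $d(v,Y)>4\rho(v)$. Any walk through $Y$ satisfies the first claim.

Put $z_e=4\psi(\varphi_e,\tau)/\tau$ and $Z=\sum_e c_ez_e$. The balls $B(y,2\rho(y))$ for $y\in Y\setminus\{s\}$ are disjoint and miss $s$. Lemma 2.4 therefore gives $\sum_y\rho(y)\le Z$.

By (3) and max-flow min-cut, $z$ supports a unit flow from the vertices of $B(y,\rho(y))$ to $s$. Extending this flow backward to $y$ needs extra capacity of cost at most $\rho(y)$. Hence the undirected cut relaxation of the Steiner tree problem on $Y$ has value at most $2Z$.

The algorithms of [2, 12] find a Steiner tree of at most twice the value of this relaxation. Traversing it twice gives $T_\tau$ with

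$$\tau|T_\tau|\le32\sum_e c_e\psi(\varphi_e,\tau).$$

Finally, $\sum_\tau\psi(\varphi,\tau)\le2\varphi+\varphi/(1-2^{-1/L})=O(L\varphi)$. □

We parametrize $T_\tau$ by length, with $T_\tau(0)=s$, and call the parameter a *position*.

### 3.3. Paying for growth

Write $[y]=\min\{L,\max\{0,\log_2y\}\}$. Inside this bracket we read $0/0=\infty/\infty=1$, and $b/0=\infty$ for $b>0$. For $0\le a<\infty$, define

$$\gamma_j(x,a)=\max_{i\ge0}\ 2^{-i}\left[\frac{F(x,r_{j+i+1})}{a}\right],\qquad
W_j(x)=\sum_{i\ge0}2^{-i}\left[\frac{F(x,r_{j+i})}{F(x,r_{j+i-1})}\right].$$

We will use the following properties. The second follows from inclusion of balls, and the fourth from writing a ratio as a product of consecutive ratios. The others are immediate.

- **(G1)** $0\le\gamma_j\le L$ and $\gamma_j\le\gamma_{j+1}\le2\gamma_j$. Also, $\gamma_j$ is nonincreasing in $a$.
- **(G2)** If $d(x,x')\le r_{j+2}/2$, then $\gamma_j(x',a)\le\gamma_{j+1}(x,a)$.
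- **(G3)** If $\gamma=\gamma_j(x,a)<L$, then $F(x,r_{j+1})\le2^\gamma a$. In particular, $d(x,s)>r_{j+1}$.
- **(G4)** If $F(x,r_{j-1})<\infty$, then $\gamma_j(x,F(x,r_{j-1}))\le2W_j(x)$.
- **(G5)** $W_{j-1}\ge W_j/2$.

**Definition 3.2.** *Let $v$ be a source with $d(v,s)>200r_j$, and let $\tau_j(v)$ be the largest power of two not exceeding $F(v,200r_j)$. We call $v$ flat at scale $j$ if $\gamma_j(v,\tau_j(v))\le2$, and steep otherwise. Let $X_j$ be the set of points within $140r_j$ of a source that is steep at scale $j$.*

**Lemma 3.3.** *If $x\in X_j$, then $d(x,s)>60r_j$ and $W_j(x)\ge1/4$.*

*Proof.* The first claim is the triangle inequality. Let $v$ be the steep source and $\tau=\tau_j(v)$. Then $F(x,r_{j-1})\le F(v,200r_j)<2\tau$. Doubling $a$ lowers $\gamma_j$ by at most 1, so

$$1<\gamma_j(v,2\tau)\le\gamma_{j+1}(x,2\tau)\le2\gamma_j(x,F(x,r_{j-1}))\le4W_j(x).\qquad\square$$

The *budget* at scale $j$ is the measure $\mu_j(A)=\int_A m_j(x)W_j(x)\,dx$, where

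$$m_j(x)=\min\Big\{F(x,r_{j+1}),\ \ \varphi(x),\ \ \varphi(x)\big(\varphi(x)/F(x,r_{j-1})\big)^{1/L}\Big\}.$$

The last term is omitted if $F(x,r_{j-1})=0$. Comparing with each of the three terms shows that, for $K\ge1$,

$$b\le F(x,r_{j+1})\ \text{ and }\ F(x,r_{j-1})\le K^Lb\quad\Longrightarrow\quad\psi(\varphi(x),b)\le K\,m_j(x).\tag{4}$$

**Lemma 3.4 (total budget).** $\sum_{j\in\mathbb Z}\mu_j(X)=O(L\Phi)$.

*Proof.* Fix $x$ inside an edge with $\varphi=\varphi(x)>0$. Write $F_k=F(x,r_k)$ and $\Delta_k=[F_k/F_{k-1}]$. For $0<t<1$, let

$$I_t=\{j:m_j(x)>t\varphi\}=\{j:F_{j+1}>t\varphi,\ F_{j-1}<t^{-L}\varphi\}.$$

If nonempty, this is a finite interval $[j_1,j_2]$. The terms $\Delta_k$ with $j_1+2\le k\le j_2-1$ telescope, and sum to at most $(L+1)\log_2(1/t)$. The shifted interval $I_t+i$ has at most $i+3$ other indices, each with $\Delta_k\le L$. Therefore

$$\sum_{j\in I_t}W_j(x)\le\sum_{i\ge0}2^{-i}\big((L+1)\log_2(1/t)+(i+3)L\big)=2(L+1)\log_2(1/t)+8L .$$

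Integrating over $t\in(0,1)$ gives $\sum_jm_j(x)W_j(x)=O(L\varphi)$. Now integrate over $x$. □

We next choose *centers* at each scale $j$. Put $a_j(v)=f(R\cap B(v,r_j))$. Scan the sources by nonincreasing $a_j$, and make a source a center if it is farther than $6r_j$ from all earlier centers. Each source $v$ then has *its own center* $y$, with $d(v,y)\le6r_j$ and $a_j(y)\ge a_j(v)$.

Call a center *active* if it is within $137r_j$ of a source that is steep at scale $j$. Let

$$N_j=r_j\sum_{y\text{ active at scale }j}a_j(y).$$

**Lemma 3.5.** $\sum_jN_j=O(L\Phi)$.

*Proof.* Let $y$ be active at scale $j$, so that $B(y,3r_j)\subseteq X_j$. The budget near $y$ may be discounted because of much more expensive traffic nearby. We first move toward such traffic.

Set $x_0=y$. Given $x_k$, put $b_k=F(x_k,r_{j-k})$. If some $x\in B(x_k,2r_{j-k})$ has $F(x,r_{j-k-1})>4\Lambda b_k$, set $x_{k+1}=x$. Otherwise stop. All these balls lie in $B(y,3r_j)$, which misses $s$. So $b_k\le f(R)$, and the process stops at some $k$ with $b_k\ge(4\Lambda)^ka_j(y)$.

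Consider the annulus $r_{j-k}<d(x,x_k)<2r_{j-k}$. There, (4) gives $\psi(\varphi(x),b_k)\le4\Lambda\,m_{j-k}(x)$. Lemma 3.3 and (G5) give $W_{j-k}(x)\ge2^{-k}/4$. By Lemma 2.4,

$$\mu_{j-k}(B(y,3r_j))\ge\frac{2^{-k}b_kr_{j-k}}{64\Lambda}\ge\frac{2^k\,r_ja_j(y)}{64\Lambda}.$$

The balls $B(y,3r_j)$ are disjoint. Hence $N_j\le64\Lambda\sum_{k\ge0}2^{-k}\mu_{j-k}(X)$, and Lemma 3.4 finishes the proof. □

### 3.4. Random partitions

Let $J$ be the least integer with $r_J\ge\max_{v\in R}d(v,s)$, and fix $1\le j\le J$. For a center $y$, let $n_j(y)$ count the centers within $40r_j$ of $y$ that were chosen no later than $y$. Call $y$ *crowded* if

$$n_j(y)>2^{\kappa(1+\gamma_j(y,a_j(y)))},$$

and *ordinary* otherwise.

Each center receives a radius $t_y\in[8r_j,16r_j]$. All crowded centers share one uniformly random radius. Each ordinary center draws its own independently, with density proportional to $e^{-\beta_yt}$, where

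$$\beta_y=\frac{\ln(2n_j(y))}{4r_j}.$$

A point of $X$ is *claimed* by the first center $y$ whose ball $B(y,t_y)$ contains it. The partition $\Pi_j$ has one part for the points claimed by each ordinary center, and one *pooled* part for all other points. The ball of the own center of a source $v$ always contains $B(v,r_j)$. Therefore

$$\text{every point of }B(v,r_j)\text{ is claimed by a center }y\text{ with }a_j(y)\ge a_j(v).\tag{5}$$

The partitions at different scales are independent. A *$j$-cell* is a part of the common refinement of $\Pi_j,\dots,\Pi_J$. The only $(J+1)$-cell is $X$.

**Lemma 3.6.** *Let $\rho\le r_j/2$ and $0\le a\le f(R\cap B(x,r_j/2))$. The expected number of $j$-cells meeting $B(x,\rho)$ is at most*

$$\exp\big(5\kappa(1+\gamma_j(x,a))\,\rho/r_j\big).$$

*Proof.* Write $Y=B(x,\rho)$ and consider one partition $\Pi_k$ with $k\ge j$. Call a center *relevant* if it is within $16r_k$ of $Y$. If $a>0$, fix a source $v\in B(x,r_j/2)$, and require also that the center be chosen no later than the own center of $v$.

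Only relevant centers claim points of $Y$, and each has $a_k(y)\ge a$. Put $\Gamma=1+\gamma_{k+1}(x,a)$. By (G1) and (G2), a relevant ordinary center has $n_k(y)\le2^{\kappa\Gamma}$, and so $\beta_y\le\beta:=\kappa\Gamma/(4r_k)$. Relevant centers are within $33r_k$ of each other, so the $i$th of them has $n_k(y)\ge i$.

Say that $y$ *swallows* $Y$ if $t_y\ge d(y,Y)+2\rho$, and *cuts* $Y$ if $d(y,Y)\le t_y<d(y,Y)+2\rho$. For ordinary $y$, let $q_y=1/(4n_k(y)^2-1)$. The function $\Pr[t_y\ge t]+q_y$ is proportional to $e^{-\beta_yt}$ on $[8r_k,16r_k]$ and is constant on either side. Hence

$$\Pr[y\text{ cuts }Y]\le(e^{2\beta\rho}-1)\big(\Pr[y\text{ swallows }Y]+q_y\big).$$

Let $y_0$ be the first relevant ordinary center that swallows $Y$. Let $Z$ count the relevant ordinary centers before $y_0$ that cut $Y$, or all that cut $Y$ if there is no $y_0$. The probabilities of being first to swallow sum to at most 1, and $\sum_yq_y\le\sum_i1/(4i^2-1)=1/2$. By independence,

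$$\mathbf E[Z]\le\tfrac32(e^{2\beta\rho}-1).$$

If $Z\ge1$, then $Y$ meets at most $Z+2\le1+2Z$ parts. If $Z=0$, it can meet only the pooled part and the part of $y_0$. It meets both only if the shared radius lies in $[\delta,\delta+2\rho)$, where $\delta$ is the distance from $Y$ to the crowded centers before $y_0$. Given the ordinary radii, this has probability at most $\rho/(4r_k)$. So the expected number of parts meeting $Y$ is at most

$$1+3(e^{2\beta\rho}-1)+\frac{\rho}{4r_k}\le\exp(2\kappa\Gamma\rho/r_k).$$

Now multiply over the independent scales $k\ge j$, using $\Gamma\le2^{k-j+1}(1+\gamma_j(x,a))$. □

Apply the lemma at scale $j+1$ to a center $y$ of scale $j$, with $\rho=\lambda r_j$ and $a=a_j(y)$. Since $10\lambda/\Lambda<(\ln2)/2$, we obtain

$$\mathbf E\big[\text{number of }(j+1)\text{-cells meeting }B(y,\lambda r_j)\big]\le2^{\kappa(1+\gamma_j(y,a_j(y)))/2}.\tag{6}$$

## 4. The GATHER algorithm

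The algorithm keeps the unfinished sources in *groups*. The sources of a group are at a common location and move together. A group may be *aboard* a tour, at a specified position. A *hop* is a move along a shortest path in $X$. A group that hops leaves any tour it was aboard.

At each scale $j$ we also choose *hubs*. Scan the crowded centers in order, and make one a hub if it is farther than $80r_j$ from all earlier hubs. Each crowded center $y$ then has a hub $z(y)$ within $80r_j$, with $a_j(z(y))\ge a_j(y)$.

---

**Algorithm GATHER**

In phase 0, the sources at each vertex form a group. In phase $j=1,\dots,J$, each group $Q$ picks a representative $v\in Q$ and performs the first applicable step among (i)–(iv).

(i) *Ride.* If $Q$ is aboard $T_\tau$ at position $\theta$ and $\gamma_j(T_\tau(\theta),\tau)\le2$, move along the tour to position $r_j\lfloor\theta/r_j\rfloor$.

(ii) *Finish.* If $d(v,s)\le200r_j$, hop to $s$. The sources of $Q$ are finished.

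(iii) *Board.* If $v$ is flat, let $\tau=\tau_j(v)$ and choose $\theta$ with $d(v,T_\tau(\theta))\le800r_j$. Hop to position $r_j\lfloor\theta/r_j\rfloor$ and board $T_\tau$.

(iv) *Gather.* If $v$ is steep, let $y$ be the center claiming $v$ at scale $j$. Hop to $y$ if it is ordinary, and to $z(y)$ if it is crowded.

(v) *Merge.* After all groups have moved, merge unfinished groups whose sources lie in the same $(j+1)$-cell and which have the same destination. A destination is an ordinary center, a hub, or a position on a particular tour.

For each source, output a path of $G$ to $s$ contained in its walk.

---

Membership in a cell, and distances to sources, always refer to their original locations. Step (iii) is possible by Lemma 3.1. The number $J$ is polynomial in the input size, at most $nJ$ tours are needed, and each $\gamma_j$ is determined by $O(J)$ values of $f$. So the algorithm runs in polynomial time.

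### 4.1. Analysis

**Lemma 4.1.** *After phase $j$, the sources of each group lie in one $(j+1)$-cell and within $\lambda r_j$ of its location. Every move in phase $j$ has length at most $\lambda r_j$. A source within $r_j$ of $s$ is finished by the end of phase $j$.*

*Proof.* Each $j$-cell lies in a $(j+1)$-cell, so step (v) gives the claim about cells. A ride has length at most $r_j$. A hop ends within $801r_j$ of the representative, and by induction the group has diameter at most $2\lambda r_{j-1}<r_j/2$. This proves the distance bounds.

If a source of the group is within $r_j$ of $s$, then (G3) rules out step (i), and step (ii) applies. □

Let $\varepsilon_j=r_j/(20\kappa L)$. For a group $Q$ present at the end of phase $j$, define its *weight*

$$\omega(Q)=\max\Big\{f(Q),\ \max_{v'\in R:\ d(v',Q)\le\varepsilon_j}f(\{v'\})\Big\}.$$

The second term is needed only in section 5. We divide the groups that will hop in phase $j+1$ into three kinds. Let $D_j$, $H_j$, and $C_j$ be $r_j$ times the total weight of those that are, respectively, aboard a tour, at a hub, and at an ordinary center. Put $P_j=D_j+H_j+C_j$ for $j\ge1$.

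Let $P_0$ be the total weight of the initial groups. For these, $\omega(Q)=f(Q)$. Lemma 2.4, applied to the disjoint open unit balls around them, gives $P_0\le4\Phi$.

**Lemma 4.2.** *Fix a position on $T_\tau$. Take all sources within $\varepsilon_{j-1}$ of a group that rides over this position in phase $j$, over all $j$. This set has $f$-value at most $4\tau$.*

*Proof.* Let $j$ be the last phase with such a ride, and let $x$ be the starting point of one such ride. By Lemma 4.1, all the sources in question lie in $B(x,3r_j)$. Since $\gamma_j(x,\tau)\le2$, property (G3) applies. □

**Lemma 4.3.** $\sum_j\mathbf E[D_j]=O(L\Phi)$.

*Proof.* Call $(\tau,j,\theta)$ an *exit* if, for some outcome of the random choices, a group is aboard $T_\tau$ at position $\theta$ after phase $j$ and hops in phase $j+1$. Put $x=T_\tau(\theta)$. Then $\gamma_{j+1}(x,\tau)>2$.

The group arrived by riding or boarding. So there is a point $x'$ within $\lambda r_j$ of $x$ with $\gamma_j(x',\tau)\le2$. By (G3), every group at this exit has weight at most $4\tau$. Also $x\ne s$, so $\theta$ is a positive multiple of $r_j$.

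Some source $v$ of the group was a representative that boarded $T_\tau$ in phase $j$ or earlier. Therefore

$$\tau\le f(R\cap B(v,200r_j))\le f(R\cap B(x,r_{j+1}/2)).$$

Moreover, (G1) and (G2) give $\gamma_{j+1}(x,\tau)\le4\gamma_j(x',\tau)\le8$. The groups at this exit lie in distinct $(j+1)$-cells meeting $B(x,\lambda r_j)$. By Lemma 3.6, their expected number is $O(1)$. So the exit contributes $O(\tau r_j)$ to $\mathbf E[D_j]$.

Charge this to the interval $(\theta-r_j,\theta]$ of positions on $T_\tau$. For fixed $j$ these intervals are disjoint. By (G2), each point $y$ of the interval satisfies

$$\gamma_{j-1}(y,\tau)\le2<\gamma_{j+2}(y,\tau).$$

Since $\gamma_k$ is nondecreasing in $k$, a position is charged for at most three values of $j$. The total is $O(\sum_\tau\tau|T_\tau|)$, and Lemma 3.1 applies. □

**Lemma 4.4.** $\mathbf E[H_j]\le\frac12\mathbf E[P_{j-1}]+N_j$.

*Proof.* A hub $z$ can receive a group only if it is within $96r_j$ of a steep source. Fix such a hub, and put $a=a_j(z)$ and $\gamma=\gamma_j(z,a)$.

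Let $Q$ be a group formed at $z$ from $Q_1,\dots,Q_k$, with representatives $v_1,\dots,v_k$. All sources within $\varepsilon_j$ of $Q_i$ lie in $B(v_i,r_j)$. By (5) and the choice of hubs, $a_j(v_i)\le a$. Thus $f(Q_i)\le a$, and the second term in $\omega(Q)$ is at most $a$. With $M=\sum_if(Q_i)$, we claim that

$$\omega(Q)\le\frac{M}{2\Lambda}+2^{\kappa(1+\gamma)/2}a.\tag{7}$$

If $\gamma<L$, this follows from (G3). If $\gamma=L$, we use economies of scale. By (1),

$$f(Q)\le2a^{1/(L+1)}M^{L/(L+1)}.$$

When $M\ge(4\Lambda)^{L+1}a$, this is at most $M/(2\Lambda)$. Otherwise it is at most $2(4\Lambda)^La\le2^{\kappa(1+L)/2}a$. This proves (7).

Sum (7) over all groups at hubs and multiply by $r_j$. Each $Q_i$ hopped in phase $j$, so the first terms contribute at most $P_{j-1}/2$. By (6), and because $z$ is crowded, the second terms at $z$ contribute in expectation at most

$$r_j2^{\kappa(1+\gamma)}a<r_j\,n_j(z)\,a .$$

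The $n_j(z)$ centers counted here are active, and each has $a_j\ge a$. Hubs are more than $80r_j$ apart, so no center is counted twice. □

**Lemma 4.5.** $\mathbf E[C_j]\le N_j+O(\mu_j(X))$.

*Proof.* An ordinary center $y$ that receives a group is active. Call a group $Q$ at $y$ *small* if $\omega(Q)\le2^{-\kappa L}a_j(y)$, and *large* otherwise. By (6), the small groups contribute at most $N_j$ in expectation.

A large group $Q$ lies in the part of $y$ in $\Pi_j$, and hence in a single $j$-cell $A_Q$. Distinct groups lie in distinct cells. The cell $A_Q$ lies within $32r_j$ of a steep source, so it is far from $s$. By Lemma 2.4,

$$r_j\,\omega(Q)\le80\kappa L\int_{\varepsilon_j<d(x,A_Q)<2\varepsilon_j}\psi(\varphi(x),\omega(Q))\,dx.\tag{8}$$

Let $x$ be in this domain of integration. Then $x\in X_j$ and $\omega(Q)\le F(x,r_{j+1})$.

We also have $F(x,r_{j-1})\le a_j(y)$. This is clear if $B(x,r_{j-1})$ contains no source. If it contains a source $v$, then $y$ claims a point of $B(x,2\varepsilon_j)\subseteq B(v,r_j)$, and (5) gives $a_j(y)\ge a_j(v)\ge F(x,r_{j-1})$.

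Since $Q$ is large, (4) now bounds the integrand in (8) by $2^\kappa m_j(x)$.

It remains to count the groups that charge a fixed $x\in X_j$. Their cells meet $B(x,2\varepsilon_j)$ and do not contain $x$. Put $\gamma=\gamma_j(x,F(x,r_{j-1}))$. By Lemma 3.6, their expected number is at most

$$e^{(1+\gamma)/(2L)}-1\le\frac{1+\gamma}{L}\le\frac{6W_j(x)}{L},$$

where the last step uses (G4) and Lemma 3.3. The factor $L$ in (8) cancels, and the large groups contribute $O(\mu_j(X))$. □

**Theorem 4.6.** *Let $f$ be $\alpha$-economical for a known $\alpha<1$, and given by a value oracle. In polynomial time, GATHER finds a routing of expected cost $O(\Phi/(1-\alpha))$, where $\Phi$ is the value of any feasible price vector. In particular, it is an $O(1/(1-\alpha))$ approximation. The path of each source $v$ always has length $O(d(v,s))$.*

*Proof.* Sum Lemmas 4.3–4.5 over $j$ and apply Lemmas 3.4 and 3.5. This gives

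$$\sum_j\mathbf E[P_j]\le\tfrac12\sum_j\mathbf E[P_j]+O(L\Phi),$$

so $\sum_j\mathbf E[P_j]=O(L\Phi)$.

Pay $\omega(Q)$ per unit length for each hop of a group $Q$, and $4\tau$ per unit length for each tour $T_\tau$. The total payment is at most

$$\Xi=\lambda\Lambda\sum_jP_j+4\sum_\tau\tau|T_\tau|,\qquad\text{and}\qquad\mathbf E[\Xi]=O(L\Phi).\tag{9}$$

Let $S(x)$ be the set of sources whose walks pass through $x$. It is covered by the groups hopping through $x$ and by the sets of Lemma 4.2 for the tour positions at $x$. By (1), the $f$-value of a union is at most twice the sum of the values. Hence $\int_Xf(S(x))\,dx\le2\Xi$. For the output paths, $S_e\subseteq S(x)$ at every point $x$ of $e$, so their cost is no larger.

Finally, let $j$ be least with $r_j\ge d(v,s)$. By Lemma 4.1, the walk of $v$ has length at most $2\lambda r_j\le2\lambda\Lambda\,d(v,s)$. □

**Corollary 4.7.** *Let $h$ be monotone and subadditive with $h(\emptyset)=0$, and let $g$ have exponent $\alpha<1$. Given value oracles, we can find a routing with*

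$$\mathbf E\Big[\sum_ec_e\,g(h(S_e))\Big]\le O\Big(\frac1{1-\alpha}\Big)\sum_ec_e\,g(u_e)$$

*for every capacity vector $u$ such that $u(\partial U)\ge h(R\cap U)$ for all $U\not\ni s$.*

*Proof.* Combine Lemma 2.3 and Theorem 4.6. □

For robust design, let $\mathcal U$ be any compact set of nonnegative demand vectors, and take $h(S)=\max_{D\in\mathcal U}\sum_{v\in S}D_v$. The oracle is linear optimization over $\mathcal U$. Any capacities in which each $D\in\mathcal U$ can be routed fractionally satisfy the cut conditions, even if the routing depends on $D$.

Two other choices of $h$ are the joint entropy of discrete sources and the $L^q$ norm, $q\ge1$, of the total of nonnegative random demands. The demands may be correlated arbitrarily, provided $h$ can be evaluated.

## 5. Adding a pipe catalog

The prices in [14] may be linear over long ranges, so they need not have an exponent bounded away from 1. They can nevertheless be added to our costs, as long as they apply to additive demands. For example, capacity may be bought for worst-case traffic while a usage tariff is paid on average traffic.

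Let pipe type $k=1,\dots,K$ have fixed cost $\sigma_k$ and incremental cost $\delta_k$, with $0\le\sigma_1<\dots<\sigma_K$ and $\delta_1>\dots>\delta_K\ge0$. Put $q(0)=0$ and $q(y)=\min_k(\sigma_k+\delta_ky)$ for $y>0$. Let source $v$ have demand $w_v\ge0$.

**Theorem 5.1.** *If $f$ is $\alpha$-economical, there is a randomized polynomial-time $O(1/(1-\alpha))$ approximation for the cost function $f(S)+q(\sum_{v\in S}w_v)$.*

*Proof.* Use [14] to find a tree whose expected cost is within a constant factor of the optimum for the second term alone. Let its cost be $C$. We may assume $C>0$, since otherwise the second term vanishes.

Give each tree edge the cheapest type for its load, breaking ties toward the smaller index. Types are then nondecreasing toward $s$. Let $A_k$ consist of $s$ and the vertices whose outgoing edge has type at least $k$. Put $A_{K+1}=\{s\}$ and $\delta_{K+1}=0$.

At each tree vertex other than $s$, add a new source, called a *marker*, that has the type of the outgoing edge. Let $\eta=C/\sum_ec_e$. For nonempty $S$, define

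$$f'(S)=\max\Big\{f(S\cap R),\ \eta,\ \max\{\sigma_k:S\text{ contains a marker of type }k\}\Big\}.$$

A maximum of $\alpha$-economical functions is $\alpha$-economical. Take the price vector for $f$ given by an optimal routing of the combined problem. Add $\eta$ on every edge, and add the fixed costs of the tree on its edges. The result is feasible for $f'$ and has value at most $\mathrm{OPT}+2C$. We run GATHER on $f'$.

Say that $v$ is *entitled* to type $k$ in phase $j$ if a marker of type at least $k$ is within $\varepsilon_{j-1}$ of $v$. Every source of positive demand is entitled to type 1 from the start. At each point of $X$, install the highest type to which a source is entitled while passing that point.

The fixed cost of this type is at most the weight of a group hopping through the point, or at most $4\tau$ for a tour through it, by Lemma 4.2. So the total fixed cost is at most $\Xi$.

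Let $j\ge0$ be least with $\varepsilon_j\ge d(v,A_k)$. After phase $j$, the source $v$ is either finished or entitled to type $k$. By Lemma 4.1, it travels a distance $O(L)\,d(v,A_k)$ before this happens. Since $\delta_i=\sum_{k=i+1}^{K+1}(\delta_{k-1}-\delta_k)$, its incremental cost is at most

$$O(L)\,w_v\sum_{k=2}^{K+1}(\delta_{k-1}-\delta_k)\,d(v,A_k).$$

This is at most $O(L)$ times its incremental cost in the tree. The total cost is therefore at most $3\Xi+O(LC)$, and (9) completes the proof. □

## 6. The dependence on the exponent is optimal

**Theorem 6.1.** *Fix $\alpha\in[1/2,1)$ and let $g(y)=y^\alpha$.*

1. *For some graph and some demand polytope, every routing costs $\Omega(1/(1-\alpha))$ times as much as the best capacities for adaptive routing.*
2. *There is $c=c(\alpha)>0$ such that the following holds for infinitely many $n$. Every randomized algorithm making at most $e^{cn}$ value queries has expected ratio $\Omega(1/(1-\alpha))$ on some instance with $n$ sources and monotone subadditive $h$.*

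*The constants in the $\Omega$ notation are absolute.*

*Proof.* Let $\ell=\lceil1/(1-\alpha)\rceil$. Take a cubic graph $H$ with girth greater than $3\ell$ and $2^{O(\ell)}$ vertices [7]. Its edges have length 1. Join each vertex to a new sink by an edge of length $\ell$, and place $m$ sources at each vertex of $H$.

Let $\mathcal P$ be the set of directed paths with $\ell$ edges in $H$. Then $|\mathcal P|^{1-\alpha}=O(1)$. Define

$$h_0(S)=\sum_{P\in\mathcal P}\min\{1,|S\cap P|/m\}.$$

We claim that every routing satisfies

$$\sum_ec_e\,h_0(S_e)^\alpha=\Omega(\ell^2|\mathcal P|).\tag{10}$$

The *initial part* of a route consists of its first $\ell$ edges, or all of them if there are fewer. It has length at least $\ell$. A source at an interior vertex of $P$ *strays* from $P$ if its first edge is not on $P$.

By the girth condition, the initial parts of sources straying from different vertices of $P$ are edge-disjoint. So the term for $P$ contributes to $\sum_ec_eh_0(S_e)$ at least $\ell/m$ times the number of sources that stray from $P$.

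For uniformly random $P$, the two edges used at a given interior vertex form a uniformly random pair. A source there thus strays with probability at least $1/3$. This gives $\sum_ec_eh_0(S_e)\ge|\mathcal P|\,\ell(\ell-1)/3$, and (10) follows because $h_0\le|\mathcal P|$.

For the first statement, let $\mathcal U$ be the polymatroid of the submodular function $h_0$, so that $h_0(S)=\max_{D\in\mathcal U}\sum_{v\in S}D_v$. Extend each $P$ by the edge from its last vertex to $s$, and let $u_e$ count the extended paths that use $e$. Then $u(\partial U)\ge h_0(R\cap U)$ for all $U\not\ni s$. By max-flow min-cut, $u$ supports every $D\in\mathcal U$. Its cost is at most $\sum_ec_eu_e=2\ell|\mathcal P|$. Compare this with (10).

For the second statement, note that every vertex lies on the same number $t$ of paths of $\mathcal P$. Color each source independently with a uniformly random path through its vertex. For this coloring $\chi$, let

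$$h_\chi(S)=\sum_{P\in\mathcal P}\min\{1,\ t\,|S\cap\chi^{-1}(P)|/m\}.$$

Put $h(\emptyset)=0$, and for nonempty $S$ put

$$h(S)=1+\operatorname{median}\{h_\chi(S)-\tfrac13,\ h_0(S),\ h_\chi(S)+\tfrac13\}.$$

This function is monotone. On nonempty sets it lies between $h_\chi+2/3$ and $h_\chi+4/3$, so it is also subadditive. Routing each source along the extended path of its color gives $h(S_e)\le3u_e$. Hence the optimum is at most $6\ell|\mathcal P|$.

For a fixed set $S$, Hoeffding's inequality shows that $|h_\chi(S)-h_0(S)|>1/3$ with probability at most $2|\mathcal P|e^{-c'm}$, where $c'>0$ depends only on $\alpha$.

Fix the random choices of the algorithm, and run it with the oracle that answers $1+h_0(S)$ on nonempty sets. Take a union bound over its queries and the sets $S_e$ of its output. For small $c$ and large $m$, the function $h$ agrees with this oracle on all of them with probability at least $1/2$. In that event the algorithm gives the same output on $h$, and its cost is bounded below by (10). Averaging fixes a coloring for which the expected ratio is $\Omega(\ell)$. □

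## 7. Conclusion

With a single sink and strict economies of scale, any monotone subadditive traffic model admits a constant approximation, and little is lost by fixing the routes in advance. The constant grows as $1/(1-\alpha)$, and reaches the tree embedding bound when $1-\alpha$ is of order $1/\log n$.

Two questions remain. First, we do not know whether the theorem extends to arbitrary source-sink pairs. Our charging argument needs all the traffic in a ball to leave it, and this fails when the ball contains both ends of a pair. Second, the query lower bound does not apply to explicitly listed scenarios. In particular, our results leave open the constant approximation conjectured in [17] for linear prices.

## References

[1] I. Abraham, Y. Bartal, and O. Neiman, *Advances in metric embedding theory*, Adv. Math., 228 (2011).

[2] A. Agrawal, P. Klein, and R. Ravi, *When trees collide: An approximation algorithm for the generalized Steiner problem on networks*, SIAM J. Comput., 24 (1995).

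[3] B. Awerbuch and Y. Azar, *Buy-at-bulk network design*, in Proceedings of FOCS, 1997.

[4] S. Barman, S. Chawla, and S. Umboh, *Network design with coverage costs*, in Proceedings of APPROX, 2014; arXiv:1304.3868.

[5] Y. Bartal, *Probabilistic approximation of metric spaces and its algorithmic applications*, in Proceedings of FOCS, 1996.

[6] A. Bhalgat, D. Chakrabarty, and S. Khanna, *Optimal lower bounds for universal and differentially private Steiner trees and TSPs*, in Proceedings of APPROX, 2011; arXiv:1011.3770.

[7] P. Erdős and H. Sachs, *Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl*, Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg Math.-Natur. Reihe, 12 (1963).

[8] J. Fakcharoenphol, S. Rao, and K. Talwar, *A tight bound on approximating arbitrary metrics by tree metrics*, J. Comput. System Sci., 69 (2004).

[9] U. Feige, V. S. Mirrokni, and J. Vondrák, *Maximizing non-monotone submodular functions*, SIAM J. Comput., 40 (2011).

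[10] E. N. Gilbert, *Minimum cost communication networks*, Bell System Tech. J., 46 (1967).

[11] A. Goel and I. Post, *One tree suffices: A simultaneous O(1)-approximation for single-sink buy-at-bulk*, Theory Comput., 8 (2012); arXiv:1004.2291.

[12] M. X. Goemans and D. P. Williamson, *A general approximation technique for constrained forest problems*, SIAM J. Comput., 24 (1995).

[13] N. Goyal, N. Olver, and F. B. Shepherd, *Dynamic vs. oblivious routing in network design*, Algorithmica, 61 (2011); arXiv:1309.4140.

[14] S. Guha, A. Meyerson, and K. Munagala, *A constant factor approximation for the single sink edge installation problem*, SIAM J. Comput., 38 (2009).

[15] A. Gupta, J. Kleinberg, A. Kumar, R. Rastogi, and B. Yener, *Provisioning a virtual private network: A network design problem for multicommodity flow*, in Proceedings of STOC, 2001.

[16] A. Gupta, A. Kumar, and T. Roughgarden, *Simpler and better approximation algorithms for network design*, in Proceedings of STOC, 2003.

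[17] G. Guruganesh, J. Iglesias, R. Ravi, and L. Sanità, *Single-sink fractionally subadditive network design*, in Proceedings of ESA, 2017; arXiv:1707.01487.

[18] A. Hayrapetyan, C. Swamy, and É. Tardos, *Network design for information networks*, in Proceedings of SODA, 2005.

[19] D. Karger and M. Minkoff, *Building Steiner trees with incomplete global knowledge*, in Proceedings of FOCS, 2000.

[20] G. L. Miller, R. Peng, A. Vladu, and S. C. Xu, *Improved parallel algorithms for spanners and hopsets*, in Proceedings of SPAA, 2015.

[21] T. Rothvoß and L. Sanità, *On the complexity of the asymmetric VPN problem*, in Proceedings of APPROX, 2009.
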